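# Monotonic Core Rules for Games With Restricted Cooperation

Claude

*Autonomous unpublished manuscript*

*Abstract:* With four or more players, no rule selects a core vector in every balanced game in such a way that players never lose when their coalitions gain in value. We show that such a rule does exist for the balanced games that are convex in Faigle's sense, provided the value of the game is non-negative or all single players are feasible coalitions. The rule is strictly monotonic: in addition, every player profits when only the value of the game increases. If all coalitions are feasible, this characterizes Faigle's convexity. Namely, if a class of games is closed under adding classically convex games and under changing the value of the game, then its balanced members admit a strictly monotonic core rule exactly when all its members are convex. We also determine the connected communication graphs on which all balanced games admit a monotonic core rule.

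*Zusammenfassung:* Für balancierte Spiele, die im Sinne von Faigle konvex sind, wird eine streng monotone Auswahl aus dem Kern konstruiert, sofern der Spielwert nichtnegativ ist oder alle Einerkoalitionen zulässig sind. Sind alle Koalitionen zulässig, so kennzeichnet dies die Konvexität unter den Klassen, die gegen Addition klassisch konvexer Spiele und gegen Änderung des Spielwerts abgeschlossen sind. Ferner werden die zusammenhängenden Kommunikationsgraphen bestimmt, auf denen alle balancierten Spiele eine monotone Auswahl gestatten.

*Key words:* restricted cooperation, core, coalitional monotonicity, crossing families, principal partition.

## 1 Introduction

A rule for distributing the value of a cooperative game should choose from the core, and it should not penalize a player when coalitions containing that player become more valuable. Young (1985) showed that these demands are incompatible for five or more players. Housman and Clark (1998) lowered the number to four and showed that they can be met for three. The Shapley value meets them on the convex games of Shapley (1971), and on any class where it stays in the core, such as the average convex games (Iñarra and Usategui 1993). Games with a veto player are treated by Arin and Feltkamp (2012). Calleja, Rafels and Tijs (2009) describe the core vectors that remain available if monotonicity is demanded for the grand coalition only.

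Building on Edmonds and Giles (1977), Faigle (1989) introduced a wider notion of convexity for games with restricted cooperation. It asks for Shapley's inequality on *crossing* pairs of coalitions only. His class contains Shapley's games, all three-person games, and the almost convex games of Núñez and Rafels (1998). It puts no condition on the value of the grand coalition, and the Shapley value of a balanced member may lie outside the core. Do the two demands remain compatible on this class? And can one go any further?

In Section 2 we prove a growth theorem for set functions. In Section 3 it yields a monotonic core rule for balanced convex games of non-negative value on any crossing family. There are variants for the positive core and for indivisible payoffs. If single players are feasible, the sign condition can be dropped and the rule has a closed formula.

Section 4 contains the converse. Assume that single players and complements of feasible coalitions are feasible. Then Faigle's class is the *largest* one, subject to two closure properties, whose balanced members admit a strictly monotonic core rule. For balanced almost convex games we also find the exact range of payoffs that monotonic core rules can give to a player. In Section 5 we drop convexity and determine the connected communication graphs for which Young's theorem holds.

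The partitions used in Section 2 are those of the principal sequence of Narayanan (1991). Vectors that increase along this sequence occur in information theory (see Ding, Sadeghi and Rakotoarivelo 2019). Equal sharing within merging groups is familiar from spanning tree games (Feltkamp, Tijs and Muto 1994). What we add to these ideas is a comparison of the sequences belonging to different games.

## 2 A Growth Theorem

Let $S=\{1,\dots,n\}$, $n\ge2$, and write $x(D)=\sum_{i\in D}x_i$ for $x\in\mathbb R^S$. Let $\mathcal D$ be a family of non-empty subsets of $S$ that contains $S$ and, with any two intersecting members, their union and intersection. We call $f:\mathcal D\to\mathbb R$ *submodular* if

$$f(D)+f(E)\ge f(D\cup E)+f(D\cap E)\quad\text{whenever } D\cap E\ne\emptyset .$$

Then $f+t$ is also submodular for every constant $t$.

Let $\bar{\mathcal D}$ consist of all disjoint unions of members of $\mathcal D$, including $\emptyset$. Let $\bar f(X)$ be the minimum of $\sum f(D_j)$ over all partitions of $X$ into members of $\mathcal D$. We use the following known fact (Faigle 1989, Lemma 11, applied to $-f$).

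(T) *The family $\bar{\mathcal D}$ is closed under union and intersection, and $\bar f(X)+\bar f(Y)\ge \bar f(X\cup Y)+\bar f(X\cap Y)$ for all $X,Y\in\bar{\mathcal D}$.*

A set $D\in\mathcal D$ is *tight* for $x$ if $x(D)=f(D)$. The vector $x$ is a *base* of $f$ if $x(D)\le f(D)$ for all $D\in\mathcal D$ and the tight sets cover $S$. Bases exist: start with a very negative vector and raise each component in turn as far as possible. By submodularity, two intersecting tight sets of a base have a tight union. So the maximal tight sets partition $S$.

Call $D\in\mathcal D$ *cohesive* for $f$ if $\bar f(D)=f(D)$.

*Lemma 1:* For every base $x$ of a submodular $f$, the maximal tight set containing $i$ is the largest cohesive set containing $i$.

*Proof:* A tight set $D$ is cohesive because $f(D)=x(D)\le\bar f(D)$. Conversely, let $D$ be cohesive, let $P_1,\dots,P_k$ be the maximal tight sets meeting $D$, and let $U$ be their union. Apply submodularity to $D\cup P_1\cup\dots\cup P_{j-1}$ and $P_j$ for $j=1,\dots,k$. Summation gives

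$$f(D)+\sum_j f(P_j)\ \ge\ f(U)+\sum_j f(D\cap P_j)\ \ge\ f(U)+f(D).$$

Hence $x(U)\ge f(U)$. So $U$ is tight and $k=1$. □

We call this set the *block* $P_i(f)$. It does not depend on $x$. Write $g\preceq_i f$ if $g\le f$, with equality on all sets containing $i$.

*Corollary 2:* If $f,g$ are submodular and $g\preceq_i f$, then $P_i(g)\subseteq P_i(f)$.

*Proof:* For $P=P_i(g)$ we have $f(P)=g(P)=\bar g(P)\le\bar f(P)$. So $P$ is cohesive for $f$. □

The greedy algorithm provides bases that respect this relation.

*Lemma 3:* One can assign to every submodular $f$ a base $b(f)$, integral if $f$ is, such that $g\preceq_i f$ implies $b_i(g)\ge b_i(f)$.

*Proof:* Fix a maximal chain $\emptyset=X_0\subset\dots\subset X_m=S$ in $\bar{\mathcal D}$ and elements $i_k\in X_k\setminus X_{k-1}$. Put $b_{i_k}=\bar f(X_k)-\bar f(X_{k-1})$ and let all other components be $0$. By maximality of the chain, each $D\in\mathcal D$ contains $X_k\setminus X_{k-1}$ or is disjoint from it. If $i_k\in D$, then (T) gives

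$$b_{i_k}\le\bar f(D\cap X_k)-\bar f(D\cap X_{k-1}).\tag{1}$$

Summation yields $b(D)\le \bar f(D)\le f(D)$. Since $b(S)=\bar f(S)$, the members of an optimal partition of $S$ are tight. Thus $b$ is a base. Moreover,

$$b_{i_k}=\min\{f(D)-\bar f(D\cap X_{k-1}) : D\in\mathcal D,\ i_k\in D\subseteq X_k\}.\tag{2}$$

Indeed, "$\le$" follows from (1). For "$\ge$", let $D$ be the member containing $i_k$ in an optimal partition of $X_k$. The other members partition $X_{k-1}\setminus D$, whence $\bar f(X_{k-1})\le\bar f(D\cap X_{k-1})+\bar f(X_k)-f(D)$. Finally, no term in (2) decreases when $f$ is replaced by $g\preceq_{i_k}f$. □

We now let a constant $t$ grow. A set $D$ is cohesive for $f+t$ exactly when $t\ge\theta(D)$, where

$$\theta(D)=\max\frac{f(D)-f(D_1)-\dots-f(D_k)}{k-1}.\tag{3}$$

The maximum is over the partitions of $D$ into $k\ge2$ members of $\mathcal D$, and is $-\infty$ if there are none. Hence the blocks of $f+t$ can only merge as $t$ increases, and they are right-continuous step functions of $t$.

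A *sharing system* consists of numbers $r_i(D)\ge0$, for $i\in D\in\mathcal D$, with

$$\sum_{i\in D}r_i(D)=1,\qquad r_i(D)\ge r_i(E)\ \text{ if } i\in D\subseteq E .$$

One example is *equal sharing*, $r_i(D)=1/|D|$. Another is a *priority system*, which gives everything to the first member of $D$ in a fixed order.

*Theorem 4:* Let $f$ be submodular, $r$ a sharing system, and $x$ a base of $f+t_0$. Then for all $t\ge t_0$,

$$x_i(t)=x_i+\int_{t_0}^t r_i(P_i(f+s))\,ds$$

defines a base of $f+t$.

*Proof:* The set of those $t$ for which the claim holds is closed. So it suffices to extend the claim from $t$ to some interval $[t,t+\epsilon]$. Choose $\epsilon>0$ so small that the blocks are constant on this interval and the constraints that are slack at $t$ remain valid. Every block gains at rate $1$ and thus stays tight. Every other set that is tight at $t$ lies in a block, so it gains at rate at most $1$. □

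There is a discrete counterpart.

*Proposition 5:* One can assign to every integral submodular $f$ a vector $d(f)\in\{0,1\}^S$ such that $x+d(f)$ is a base of $f+1$ for every integral base $x$ of $f$, and $g\preceq_i f$ implies $d_i(g)\ge d_i(f)$.

*Proof:* Let $f^i$ arise from $f$ by adding $1$ on all sets that meet $\{1,\dots,i\}$. These functions are submodular, with $f^0=f$ and $f^n=f+1$. Put $d_i(f)=1$ if $i$ is the smallest element of $P_i(f^{i-1})$, and $d_i(f)=0$ otherwise. The last assertion follows from Corollary 2.

Let $y$ be an integral base of $f^{i-1}$. We claim that adding $d_i(f)$ to $y_i$ gives a base of $f^i$. If $d_i(f)=0$, then $f^i\ge f^{i-1}$ with equality on all blocks of $f^{i-1}$, and the claim follows. If $d_i(f)=1$, every tight set containing $i$ avoids $1,\dots,i-1$, so its bound rises by $1$. Every other set containing $i$ has slack at least $1$. Thus the new vector satisfies all constraints, and the old blocks remain tight. □

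## 3 Monotonic Rules for Convex Games

Let $F$ be a family of *feasible coalitions* with $\emptyset,S\in F$. A *game* on $F$ is a function $v:F\to\mathbb R$ with $v(\emptyset)=0$. Its *value* is $v_0=v(S)$, and its *core* and *positive core* are

$$C(v)=\{x : x(S)=v_0,\ x(A)\ge v(A)\text{ for all }A\in F\},\qquad C^+(v)=\{x\in C(v):x\ge0\}.$$

We call $v$ *balanced* if $C(v)\neq\emptyset$ and *completely balanced* if $C^+(v)\ne\emptyset$.

Two sets $A,B$ *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$ and $S\setminus(A\cup B)$ are all non-empty. $F$ is a *crossing family* if it contains the union and intersection of any two crossing members. As in Faigle (1989), a game on a crossing family is *convex* if

$$v(A)+v(B)\le v(A\cup B)+v(A\cap B)\tag{4}$$

for all crossing $A,B\in F$. A game on $2^S$ that satisfies (4) for all pairs will be called *classically convex*.

*Definition:* Write $v\le_i v'$ if $v\le v'$, with equality on all coalitions not containing $i$. A *core rule* on a class of balanced games on $F$ assigns to each member $v$ a vector $\varphi(v)\in C(v)$. It is *monotonic* if, within the class,

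$$v\le_i v'\quad\text{implies}\quad\varphi_i(v)\le\varphi_i(v').$$

It is *strictly monotonic* if, in addition, an increase of $v_0$ alone strictly increases every payoff.

Following Faigle, we pass to complements. Let $\bar F$ be the family of disjoint unions of feasible coalitions, and let $\bar v(A)$ be the maximum of $\sum v(A_j)$ over the partitions of $A$ into feasible coalitions. Put

$$\mathcal D=\{D\ne\emptyset: S\setminus D\in\bar F\},\qquad c(D)=-\bar v(S\setminus D).$$

Note that $c(S)=0$, that $c$ does not depend on $v_0$, and that

$$v\le_i v'\quad\text{implies}\quad c'\preceq_i c\ \text{ and }\ v_0\le v_0'.\tag{5}$$

*Lemma 6:* If $v$ is convex, then $\mathcal D$ is a family as in Section 2 and $c$ is submodular. If $v$ is also balanced, then $C(v)$ is the set of bases of $c+v_0$, and $S$ is the only block of $c+t$ for $t\ge v_0$.

*Proof:* Let $D,E\in\mathcal D$ and $p\in D\cap E$. Two intersecting feasible coalitions that avoid $p$ are nested or cross. So (T) applies to $-v$ on the family consisting of $S$ and the non-empty feasible coalitions avoiding $p$. Applied to $S\setminus D$ and $S\setminus E$, it gives the first statement.

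A vector $x$ lies in $C(v)$ exactly when $x(S)=v_0$ and $x(D)\le c(D)+v_0$ for all $D\in\mathcal D$. So the core vectors are the bases of $c+v_0$ for which $S$ is tight. If there is one, then $S$ is tight for every base by Lemma 1. □

*Theorem 7:* Let $F$ be any crossing family.

a) The balanced convex games on $F$ with $v_0\ge0$ admit a strictly monotonic core rule, which shares any increase of $v_0$ equally.

b) The integer-valued games among them admit an integer-valued monotonic core rule.

c) Both statements hold for the completely balanced convex games on $F$, with $C^+(v)$ in place of $C(v)$.

*Proof:* For a), put

$$\varphi_i(v)=b_i(c)+\int_0^{v_0}\frac{dt}{|P_i(c+t)|}.$$

By Theorem 4 and Lemma 6, $\varphi(v)\in C(v)$. Suppose $v$ is replaced by $v'\ge_i v$. By (5), Lemma 3 and Corollary 2, neither the first term nor the integrand nor the upper limit decreases. So $\varphi$ is monotonic. For $t\ge v_0$ the integrand equals $1/n$, which gives the remaining claim.

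For b), take $b(c)+\sum_{t=0}^{v_0-1}d(c+t)$ and argue in the same way with Proposition 5.

For c), make all singletons feasible. Give $\{i\}$ the value $\max\{0,v(\{i\})\}$ if it was feasible, and $0$ otherwise. For crossing pairs, a singleton can occur in (4) only as $A\cap B$. So the new game is convex. Its core is $C^+(v)$, its value is non-negative, and the construction preserves $\le_i$. Now apply a) and b). □

Some lower bound on $v_0$ is needed in a).

*Example 8:* Let $n=3$ and $F=\{\emptyset,\{1,2\},\{1,3\},S\}$, and let both pairs have value $0$. The game is convex and balanced for every $v_0$, and core vectors satisfy $x_1\ge-v_0$. Letting $v_0\to-\infty$, we see that a monotonic rule could give player 1 no finite payoff at $v_0=0$. □

This difficulty disappears if all singletons are feasible. Then $\mathcal D$ consists of all non-empty sets. With $\theta$ defined by (3) for $f=c$, put

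$$\tau_{ik}=\min\{\theta(D): i\in D,\ |D|\ge k\}\qquad(2\le k\le n).$$

This is the first $t$ at which $P_i(c+t)$ has at least $k$ members.

*Theorem 9:* Let $F$ be a crossing family containing all singletons. Then

$$\varphi_i(v)=\frac{v_0}{n}-\bar v(S\setminus\{i\})+\sum_{k=2}^n\frac{\tau_{ik}}{k(k-1)}\tag{6}$$

is a strictly monotonic core rule on all balanced convex games on $F$.

*Proof:* Take $t_0$ below all $\tau_{ik}$. The blocks of $c+t_0$ are singletons, so its only base has the components $c(\{i\})+t_0$. For a sharing system $r$, put

$$\varphi^r_i(v)=c(\{i\})+t_0+\int_{t_0}^{v_0}r_i(P_i(c+t))\,dt.\tag{7}$$

Since $r_i(\{i\})=1$, this is independent of $t_0$, and any two games may be compared with a common $t_0$. As in Theorem 7, $\varphi^r$ is a monotonic core rule, and it is strictly monotonic for equal sharing. In that case (7) becomes (6), because $\tau_{ik}\le v_0$ and $1/m=1-\sum_{k=2}^m 1/(k(k-1))$. □

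*Remark:* Formula (6) shows that the rule is continuous and independent of the names of the players. Adding an additive game $a$ shifts every $\tau_{ik}$ by $a(S)$, and hence shifts $\varphi$ by $a$.

## 4 The Limits of Monotonicity

Call a class $\mathcal K$ of games on $F$ *closed* if it is preserved by

(i) changing $v_0$ arbitrarily, and

(ii) adding the restriction to $F$ of a classically convex game.

The convex games on a crossing family form a closed class. Our main result recovers Faigle's definition from monotonicity. It applies in particular to $F=2^S$.

*Theorem 10:* Let $F$ be a crossing family that contains all singletons and the complement of each of its members. For a closed class $\mathcal K$ of games on $F$, the following are equivalent:

a) The balanced members of $\mathcal K$ admit a strictly monotonic core rule.

b) Every member of $\mathcal K$ is convex.

*Proof:* By Theorem 9, b) implies a). Conversely, suppose that $g\in\mathcal K$ and a crossing pair $A,B\in F$ satisfy

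$$\delta=g(A)+g(B)-g(A\cup B)-g(A\cap B)>0 .$$

Put $Q_1=A\cap B$, $Q_2=A\setminus B$, $Q_3=B\setminus A$ and $Q_4=S\setminus(A\cup B)$. For $I\subseteq N=\{1,2,3,4\}$, let $Q_I=\bigcup_{k\in I}Q_k$. Since $A$ crosses $S\setminus B$ and $B$ crosses $S\setminus A$, the sets $Q_2$ and $Q_3$ are feasible. Hence so are $Q_{234}$, $Q_{134}$ and $Q_{124}$.

We first bring $g$ into a normal form. Define $\sigma$ on the proper subsets of $N$ by

$$\sigma(14)=1,\qquad\sigma(2)=\sigma(3)=\sigma(4)=2,\qquad\sigma(23)=\sigma(24)=\sigma(34)=3,$$

and $\sigma=0$ otherwise. For all incomparable $I,J$ with $I\cup J\ne N$, except the pair $12,13$, we have

$$\sigma(I)+\sigma(J)>\sigma(I\cup J)+\sigma(I\cap J).$$

For two singletons this reads $2>0$, $2>1$ or $4>3$. For a singleton and a disjoint pair, the left side is positive and the right side is $0$. For two pairs sharing the element 1 it reads $1>0$. For two pairs sharing another element, the left side is at least $3$ and the right side is $2$.

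Let $u(1)=-\delta$, and $u(I)=-M\sigma(I)$ for all other $I\ne N$. Put $h(I)=u(I)-g(Q_I)$, reading $g(Q_I)$ as $0$ if $Q_I$ is not feasible. For the pair $12,13$, the function $h$ satisfies (4) with equality. Hence $h$ is classically convex on $N$ if first $M\ge\delta$ and then $h(N)$ are chosen large enough.

Pick $q_k\in Q_k$ for each $k$. Let $\kappa(X)$ count the pairs of players that lie in the same $Q_k$ and are separated by $X$. This is the cut function of a graph, so $-\kappa$ is classically convex. Therefore

$$v(X)=g(X)+h(\{k:q_k\in X\})-L\kappa(X)$$

belongs to $\mathcal K$ for every $L\ge0$. We have $v(Q_I)=u(I)$ for all feasible $Q_I\neq S$. Choose $L$ so large that $v(X)\le-3\delta$ for all feasible $X$ not of the form $Q_I$.

Now consider three games:

- $v^0$ is $v$ with value $0$.
- $v^1$ is $v$ with value $\delta$.
- $v^2$ arises from $v^1$ by adding $2\delta$ on all feasible $X\ne S$ that contain $Q_{234}$.

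All three lie in $\mathcal K$, since unanimity games are classically convex. The first two are balanced because no proper coalition has positive value.

To see that $v^2$ is balanced, let $y$ give $-\delta,\delta,\delta$ to $q_1,q_2,q_3$ and $0$ to everybody else. Then $y(X)\ge-\delta$ for all $X$, which settles the coalitions not of the form $Q_I$. Furthermore, $y(Q_{234})=2\delta$. Finally, $y(Q_I)$ is negative only for $I=1$ and $I=14$, where $u(I)\le-\delta$. So $y\in C(v^2)$.

Every $x\in C(v^0)$ satisfies

$$x(Q_4)=x(Q_{234})+x(Q_{134})+x(Q_{124})-2x(S)\ge0,$$

whereas every $x\in C(v^2)$ satisfies

$$x(Q_4)=2x(S)-x(Q_{12})-x(Q_{13})-x(Q_{234})\le0.$$

But $v^1\le_i v^2$ for all $i\in Q_4$. So a strictly monotonic core rule would give

$$0\le\varphi(v^0)(Q_4)<\varphi(v^1)(Q_4)\le\varphi(v^2)(Q_4)\le0,$$

a contradiction. □

We do not know whether "strictly" can be omitted in Theorem 10.

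Next we show that the merging times $\tau_{i2}$ constrain every monotonic core rule. Let $F=2^S$, and let $\mathcal A$ be the class of balanced games that satisfy (4) whenever $A\cup B\ne S$. These are the balanced *almost convex* games. For them, $c(D)=-v(S\setminus D)$.

*Theorem 11:* Let $v\in\mathcal A$ and $i\in S$. As $\varphi$ ranges over the monotonic core rules on $\mathcal A$, the payoff $\varphi_i(v)$ takes exactly the values in the interval

$$[\,\tau_{i2}-v(S\setminus\{i\}),\ \ v_0-v(S\setminus\{i\})\,].$$

*Proof:* By (7), the priority systems with $i$ last and with $i$ first attain the two endpoints. Convex combinations of these rules attain the values in between. No core vector exceeds the upper endpoint. It remains to prove the lower bound.

Write $\tau=\tau_{i2}$. For non-empty $D$ with $i\notin D$, let $t_D$ be the first $t$ with $D\subseteq P_i(c+t)$. Then $\tau\le t_D\le v_0$ and $t_D=\max_{j\in D}t_{\{j\}}$. For $i\in D$, put $t_D=\tau$.

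The function $D\mapsto t_D$ is submodular. For intersecting $D,E$ this is clear if both or neither contain $i$. If only $D$ does, it says $t_E\ge t_{D\cap E}$. Hence $w(D)=c(D)+t_D$ is submodular. Define

$$v'_0=\tau,\qquad v'(A)=\tau-w(S\setminus A)=v(A)+\tau-t_{S\setminus A}\quad(A\ne S).$$

Then $v'\le_i v$, and $v'$ satisfies (4) whenever $A\cup B\ne S$. Its core consists of the $x$ with $x(S)=\tau$ and $x(D)\le w(D)$ for all $D\ne\emptyset$.

Let $z(t)$ be the base of $c+t$ given by (7) with upper limit $t$, for a priority system with $i$ first. Obtain $y$ from $z(v_0)$ by subtracting $v_0-\tau$ from component $i$. Then $y(S)=\tau$, $y_i=\tau+c(\{i\})$, and $y(D)\le w(D)$ if $i\in D$. A player $j\ne i$ receives nothing after time $t_{\{j\}}$. So for $i\notin D$ we also have $y(D)=z(t_D)(D)\le w(D)$. Thus $y\in C(v')$ and $v'\in\mathcal A$.

For $j\ne i$, let $E_j$ be the block of $j$ just before time $t_{\{j\}}$. All members of $E_j$ join $i$ at the same time, so the distinct sets $E_j$ partition $S\setminus\{i\}$. By continuity, $E_j$ is still tight at that time, which means $y(E_j)=w(E_j)$. Hence every $x\in C(v')$ has $x(S\setminus\{i\})\le y(S\setminus\{i\})$, and therefore $x_i\ge y_i$. Monotonicity now gives $\varphi_i(v)\ge\varphi_i(v')\ge y_i$. □

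*Example 12:* Let $n=4$, with $v(A)=|A|-1$ if $1\in A$ and $v(A)=0$ otherwise. This game is classically convex. Both its Shapley value and its nucleolus give player 1 the amount $3/2$. But $\tau_{12}=2$, so the interval of Theorem 11 is $[2,3]$. Thus neither solution extends from the classically convex games to a monotonic core rule on $\mathcal A$. Rule (6) gives $(9/4,1/4,1/4,1/4)$. □

## 5 Games on Graphs

Restrictions on cooperation can make convexity unnecessary. Say that player $j$ *depends* on a player $i\ne j$ if every feasible coalition containing $j$, other than $\{j\}$, contains $i$.

*Lemma 13:* Let $F$ contain all singletons and let $j$ depend on $i$. If the balanced games on $F'=\{A\setminus\{j\}:A\in F\}$ admit a monotonic core rule, then so do the balanced games on $F$.

*Proof:* Given a balanced $v$ on $F$, define $v'$ on $F'$ with value $v_0-v(\{j\})$. For $\emptyset\ne B\ne S\setminus\{j\}$, let $v'(B)$ be the larger of $v(B)$ and $v(B\cup\{j\})-v(\{j\})$, ignoring an undefined term.

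If $x\in C(v)$, transferring $x_j-v(\{j\})\ge0$ to $i$ and deleting $j$ produces a vector in $C(v')$. So $v'$ is balanced. Conversely, a vector in $C(v')$, extended by the payoff $v(\{j\})$ for $j$, lies in $C(v)$. Here a possible constraint for $S\setminus\{j\}$ holds because $v$ is balanced.

Now pay $v(\{j\})$ to $j$ and apply the given rule to $v'$. This is monotonic, since $v\mapsto v'$ preserves $\le_k$ for all $k\ne j$. □

Let $G$ be a connected graph on $S$. As in Myerson (1977), let the feasible coalitions be the sets that induce connected subgraphs, together with $\emptyset$.

*Theorem 14:* The class of all balanced games on the connected graph $G$ admits

a) a monotonic core rule if and only if $G$ is a tree or its only cycle is a triangle;

b) a strictly monotonic core rule if and only if $G$ is a tree or a triangle.

*Proof:* A leaf depends on its neighbor. By deleting leaves, Lemma 13 reduces the graphs in a) to a single vertex or a triangle. The first case is trivial. In the second, every game is convex, and Theorem 9 supplies a strictly monotonic rule. A tree can be reduced to any prescribed vertex, which then receives the whole of any increase of $v_0$. The average of these $n$ rules is strictly monotonic. This proves sufficiency in a) and b).

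For necessity in a), we embed the four-person argument of Housman and Clark (1998). Suppose $G$ is not as stated. If it has a cycle of length at least four, cut the cycle into consecutive non-empty paths $T_1,\dots,T_4$ and put $Z=\emptyset$. Otherwise $G$ has two triangles with at most one common vertex. Let $Z$ be the vertex set of a shortest path between them, possibly a single vertex. Let $T_1,T_2$ be the remaining vertices of one triangle and $T_3,T_4$ those of the other, each viewed as a singleton. In both cases

$$T_1\cup T_2,\quad T_3\cup T_4,\quad T_2\cup T_3\cup Z,\quad T_4\cup T_1\cup Z$$

are feasible. Let $v$ be $1$ on these coalitions, $2$ on $S$, and $0$ elsewhere. The core consists of the $x\ge0$ supported on $\bigcup T_k$ with $x(T_1)=x(T_3)$, $x(T_2)=x(T_4)$ and $x(S)=2$.

Taking indices modulo 4, obtain $v^k$ by raising the value of the feasible coalition $T_{k-1}\cup T_k\cup T_{k+1}\cup Z$ to $2$. The core of $v^k$ is the non-empty part of $C(v)$ on which $x(T_{k+2})=x(T_k)=0$. So a monotonic core rule must satisfy $\varphi(v)(T_k)\le0$ for all four $k$. This contradicts $v_0=2$.

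For necessity in b), it remains to exclude a triangle $a,b,p$ with a further vertex $j$ adjacent to $p$. Give $\{a,b\}$, $\{b,p\}$ and $\{a,p,j\}$ the value $2$, give $S$ the value $3$, and give all other coalitions the value $0$. Paying $1$ each to $a,b,p$ yields a core vector, and every core vector has $x_j\ge0$. After $v_0$ is raised to $4$, a strictly monotonic rule must therefore pay $j$ a positive amount.

Now also raise the value of $\{a,p,j\}$ to $4$. Paying $2$ each to $a$ and $p$ yields a core vector. But every core vector is non-negative and satisfies $2(x_a+x_b+x_p)+x_j\ge8=2x(S)$. Hence $x_j=0$, contradicting monotonicity. □

*Remark:* The rules for trees are essentially the hierarchical outcomes of Demange (2004) and their average (Herings, van der Laan and Talman 2008). The connected sets of a path form a crossing family, which for $n\ge4$ carries non-convex games. Hence the hypothesis on complements cannot be dropped from Theorem 10.

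## References

- Arin J, Feltkamp V (2012) Coalitional games: monotonicity and core. *European Journal of Operational Research* 216:208–213
- Calleja P, Rafels C, Tijs S (2009) The aggregate-monotonic core. *Games and Economic Behavior* 66:742–748
- Demange G (2004) On group stability in hierarchies and networks. *Journal of Political Economy* 112:754–778
- Ding N, Sadeghi P, Rakotoarivelo T (2019) Part II: A practical approach for successive omniscience. arXiv:1912.11814
- Edmonds J, Giles R (1977) A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics* 1:185–204
- Faigle U (1989) Cores of games with restricted cooperation. *Zeitschrift für Operations Research* 33:405–422
- Feltkamp V, Tijs S, Muto S (1994) On the irreducible core and the equal remaining obligations rule of minimum cost spanning extension problems. CentER Discussion Paper, Tilburg University
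- Herings PJJ, van der Laan G, Talman D (2008) The average tree solution for cycle-free graph games. *Games and Economic Behavior* 62:77–92
- Housman D, Clark L (1998) Core and monotonic allocation methods. *International Journal of Game Theory* 27:611–616
- Iñarra E, Usategui JM (1993) The Shapley value and average convex games. *International Journal of Game Theory* 22:13–29
- Myerson RB (1977) Graphs and cooperation in games. *Mathematics of Operations Research* 2:225–229
- Narayanan H (1991) The principal lattice of partitions of a submodular function. *Linear Algebra and its Applications* 144:179–216
- Núñez M, Rafels C (1998) On extreme points of the core and reduced games. *Annals of Operations Research* 84:121–133
- Shapley LS (1971) Cores of convex games. *International Journal of Game Theory* 1:11–26
- Young HP (1985) Monotonic solutions of cooperative games. *International Journal of Game Theory* 14:65–72
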